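# Trading Onboard Memory for Downlink Rate in Blind Hyperspectral Acquisition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random spectral projections recover a noise-free image of rank $p$ from about $p+1$ measurements per pixel, whatever the number of bands $n_b$. This paper determines how far one-pass encoders can extend that economy to noisy data. The model has Gaussian coefficients, a uniformly random subspace, and white noise of variance $\sigma^2$. The encoder sends $R$ nats per pixel, keeps $B$ nats between pixels, and receives no feedback. It may be nonlinear, learn the subspace, and buffer pixels. We prove lower bounds on its error for every image size. We also construct an encoder, with unrestricted computation, that matches them asymptotically on polynomially long images. The match requires $1\ll p\ll n_b/\log n_b$, signal eigenvalues between $\sigma^2$ and $\mathrm{poly}(n_b)\sigma^2$, $p\log n_b\ll R=O(n_b)$, and $B$ proportional to $pn_b$. If all eigenvalues are also far above the noise, the optimal error per pixel is asymptotic to $p\sigma^2/(1-e^{-2(R+B/p)/n_b})$. In that regime, one bit per pixel of downlink is worth exactly $p$ bits of memory.**

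***Index Terms*—Hyperspectral imaging, blind compressive sensing, noise folding, streaming lower bounds, remote source coding, onboard storage.**

## I. Introduction

A spaceborne spectrometer is short of both downlink capacity and onboard storage. The SpeCA scheme of Martín and Bioucas-Dias [1] saves on both. Its encoder applies a few random projections to each pixel and remembers nothing about the scene. The signal subspace is estimated on the ground. Without noise, and under a general position condition, $p+1$ Gaussian measurements per pixel recover a sufficiently large image of rank $p$.

Noise makes this harder. An encoder that knows the subspace can discard the noise outside it and approach an error of $p\sigma^2$ per pixel. Random projections instead mix the noise of all $n_b$ bands into the measurements, an effect called noise folding [2]. The authors of [1] observe that complete compression systems often perform better than projections, but usually need substantial computation and storage onboard.

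We ask whether the storage is necessary, and how much of it is needed. An encoder has many ways to use its memory. It can keep a rough basis of the subspace, hold a pixel until later pixels show which part of it matters, or use the same bits for both purposes. It never has to output a basis, so counting the parameters of the subspace gives no bound.

### A. Proposed Approach and Contributions

We study all one-pass encoders without feedback, in the Gaussian model of Section II.

1. Theorem 1 bounds the error from below by the value of a convex program that divides the memory among the principal components, minus an explicit remainder. It holds for every eigenvalue profile and image size.
2. Theorem 2 gives a closed-form bound for $p\ge3$. When the eigenvalues are well above the noise and $p\le n_b/2$, it shows that error $O(p\sigma^2)$ requires $R=\Omega(n_b)$ or $B=\Omega(pn_b)$, whatever the computing power.
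3. Theorem 3 attains the value of the program asymptotically. Together with Theorem 1, it gives the optimal error with its leading constant in the regime stated in the abstract (Corollary 1). In that regime, buffering pixels gains nothing to first order over storing a coarsely quantized basis.

The lower bounds rest on one observation. After a pixel is read, each of the next $p-1$ pixels exposes one new direction of the subspace. To resolve the first pixel along that direction, the encoder must have known the direction in advance, or must have sent or retained information about the pixel in all directions. We show that these costs add, and that summing them charges each stored bit only once.

### B. Related Work

Compressive-projection principal component analysis [3], like SpeCA, learns the subspace on the ground, whereas the randomized SVD method [4] computes a basis onboard. Noise folding [2] and the cost of quantizing projections [5] have been analyzed for linear measurements.

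When the encoder knows the statistics, the limit is given by remote source coding [6]. Compress-and-estimate coding [7] evaluates a particular encoder that lacks them. The recent work [8] treats the opposite asymmetry, in which the decoder lacks the relevant covariance. None of these works constrains memory.

Memory has been studied for streaming principal component analysis [9], low-rank approximation [10], and mean estimation [11]. In those problems the answer is computed from the final state. Here the decoder sees a transcript that grows with the image. We know of no earlier bound that relates memory, rate, and noise amplification.

Several of our tools are borrowed. Splitting the rate into signal and noise parts follows Oohama [12]. Combining information constraints with the van Trees inequality [13] follows Barnes and Özgür [14]. Applied directly to the coefficients, their bound gives an error of order $p^2\sigma^2/R$, which involves neither $n_b$ nor $B$. Summing the information that a state retains about each earlier input is an idea of Braverman, Garg, and Woodruff [15]. We also use the angular Gaussian density [16] and the Poisson matching lemma [17]. The cost of quantizing a subspace was studied in [18].

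### C. Paper Organization

Section II gives the model, the lower bounds, and the encoder. Section III derives the asymptotic trade-off and evaluates a bound at realistic sizes. Section IV concludes. The theorems are proved in the Appendices.

## II. Problem Formulation and Proposed Solution

Let $\mathbf M\in\mathbb R^{n_b\times p}$ be uniformly distributed among matrices with orthonormal columns. The clean and observed pixels are

$$\mathbf x_i=\mathbf M\mathbf s_i,\qquad \tilde{\mathbf x}_i=\mathbf x_i+\sigma\mathbf w_i,\qquad i=1,\dots,n.$$

Here $\sigma>0$, $\mathbf s_i\sim\mathcal N(0,\boldsymbol\Lambda)$, and $\mathbf w_i\sim\mathcal N(0,\mathbf I)$. These vectors are independent of one another and of $\mathbf M$. The matrix $\boldsymbol\Lambda$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_p>0$. Both ends know $p$, $\boldsymbol\Lambda$, and $\sigma$, but not $\mathbf M$. Logarithms are natural, and information is measured in nats.

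### A. One-Pass Encoders

An encoder starts from a fixed state $Z_0$. On reading pixel $i$, it updates its state and emits a packet:

$$(Z_i,Y_i)=\phi_i(Z_{i-1},\tilde{\mathbf x}_i).$$

The maps $\phi_i$ are arbitrary measurable functions with finite ranges. The decoder computes estimates $\hat{\mathbf x}_i$ from the whole transcript $Y=(Y_1,\dots,Y_n)$. Both ends may use a common random seed, independent of the data. All entropies, mutual informations, and conditional expectations are also conditioned on this seed.

The scheme has rate $R$, memory $B$, and error $D$ if

$$H(Y)\le nR,\qquad \max_i H(Z_i)\le B,\qquad D=\frac1n\sum_{i=1}^n\mathbb E\|\hat{\mathbf x}_i-\mathbf x_i\|^2 .$$

An encoder with at most $e^B$ states has memory $B$. SpeCA, followed by any pixelwise quantizer, has $B=0$.

### B. The Lower Bounds

For $r,b\ge0$, define

$$\Phi(r,b)=\min_{\substack{b_j\ge0\\ \sum_j b_j\le pb}}\ \sum_{j=1}^p\left(\frac1{\lambda_j}+\frac{1-e^{-2(r+b_j)}}{\sigma^2}\right)^{-1}. \tag{1}$$

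The normalized rate $r$ serves all components at once, while the memory must be divided among them. Throughout, $N=n_b-p+1$.

**Theorem 1.** *Consider any one-pass scheme with rate $R$ and memory $B$, not both zero. Put $r=R/N$ and $b=B/(pN)$. Then*

$$D\ \ge\ \Phi(r,b)-\frac{\sigma^2}{\left(1-e^{-2(r+b)}\right)^2}. \tag{2}$$

*Proof.* See Appendices A and B. □

The remainder in (2) is large when $r+b$ is small. The next bound remains useful there. Let $\lambda_g$ and $\lambda_h$ be the geometric and harmonic means of the $\lambda_j$.

**Theorem 2.** *Let $p\ge3$. For any one-pass scheme with rate $R$, memory $B$, and error $D$, the number*

$$\rho_D=(p-1)\sigma^2\left(\frac1D-\frac1{(p-2)\lambda_h}\right)$$

*is less than one, and*

$$R+\frac B{p-1}\ \ge\ \frac p2\log^+\frac{p\lambda_g}{D}+\frac N2\log\frac1{1-\rho_D}. \tag{3}$$

*Proof.* See Appendices A and B. □

The first term on the right of (3) pays for the coefficients, and the second pays for separating them from the noise. Both theorems hold even if the decoder is given $\mathbf M$.

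### C. The Encoding and Reconstruction Algorithm

The matching encoder uses an initial part of the image to learn a basis. It quantizes the basis one short segment at a time, so it never holds an accurate copy. Algorithm 1 gives an outline, and Appendix C gives the details.

> **Algorithm 1:** Acquisition with a coarse onboard basis
>
> **Input:** $r=R/n_b$, $b=B/(pn_b)$, and a minimizer $(b_j)$ of (1).
>
> 1. Estimate the principal directions segment by segment, and send each segment to the ground.
> 2. Store a noisy version of direction $j$ in about $n_bb_j$ nats. Let $\boldsymbol\Pi$ be the projector onto the stored directions.
> 3. Define $\mathbf K=\mathbf I-e^{-2r}\big(\mathbf I-(1-1/n_b)\boldsymbol\Pi\big)$.
> 4. For each later pixel, send a label for a sample from $\mathcal N(\mathbf K^{1/2}\tilde{\mathbf x}_i,\mathbf I-\mathbf K)$, in units where $\sigma=1$.
> 5. On the ground, recover the sample from its label and apply a Wiener filter.

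**Theorem 3.** *For every $c\ge1$ there is a constant $c'$ with the following property. Let $n_b\to\infty$ with*

$$p\log n_b=o(n_b),\qquad \sigma^2\le\lambda_p\le\lambda_1\le n_b^{c}\sigma^2,\qquad n\ge n_b^{c'}, \tag{4}$$

*and let $R,B\ge0$ satisfy $n_b/c\le R+B/p\le cn_b$. Then there is a one-pass scheme with packets of at most $R+o(n_b)$ nats, at most $e^{B+o(pn_b)}$ states, and error*

$$D\le(1+o(1))\,\Phi\!\left(\frac R{n_b},\frac B{pn_b}\right).$$

*If $R=0$, packets of $O(p\log n_b)$ nats suffice.*

*Proof.* See Appendix C. □

### D. A Note on Storage and Complexity

The budget $B$ counts all scene-dependent information carried from one pixel to the next. A line buffer counts if its pixels are processed jointly. The current pixel, scratch space within one step, and scene-independent codebooks are free.

This convention strengthens the lower bounds. It also means that Theorem 3 is an existence result: its random codes are not computationally efficient.

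## III. Results

### A. The Optimal Trade-Off

Let $D^*(R,B)$ be the infimum of the error over one-pass schemes with rate $R$ and memory $B$.

**Corollary 1.** *Fix $r\ge0$, $b>0$, and $c\ge 1$. Assume (4) with $c'$ sufficiently large, and let*

$$p\to\infty,\qquad \frac R{n_b}\to r,\qquad \frac R{p\log n_b}\to\infty,\qquad \frac B{pn_b}\to b .$$

*Then $D^*(R,B)=(1+o(1))\Phi(r,b)$. If also $\lambda_p/\sigma^2\to\infty$, then*

$$D^*(R,B)=(1+o(1))\,\frac{p\sigma^2}{1-e^{-2(R+B/p)/n_b}}. \tag{5}$$

*Proof.* We have $\Phi\ge p\sigma^2/2$, so the remainder in (2) is $o(\Phi)$. By Lemma 3 in Appendix B, changing the arguments of $\Phi$ by a small $\eta$ changes its value by $O(\eta p\sigma^2)$. Since $N/n_b\to1$, Theorem 1 gives the lower bound.

For the upper bound, apply Theorem 3 with budgets $(1-\eta)rn_b$ and $(1-\eta)bpn_b$, enlarging $c$ if necessary, and let $\eta\to0$. When $r=0$, use the last statement of that theorem.

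Finally, put $\bar\rho=1-e^{-2(r+b)}$. Convexity and the equal allocation give $p(1/\lambda_p+\bar\rho/\sigma^2)^{-1}\le\Phi\le p\sigma^2/\bar\rho$, which proves (5). □

Under the hypotheses of (5), an error of $\kappa p\sigma^2$ with fixed $\kappa>1$ therefore costs

$$R+\frac Bp=(1+o(1))\,\frac{n_b}2\log\frac\kappa{\kappa-1}.$$

For example, a 3 dB loss ($\kappa=2$) at a rate $o(n_b)$ requires asymptotically half a bit of memory per entry of $\mathbf M$, and that amount suffices.

### B. Cuprite Dimensions

Table I evaluates Theorem 2 at the dimensions of the Cuprite experiment in [1], $n_b=188$ and $p=14$. We take equal eigenvalues $\lambda$ and set $p\lambda/(n_b\sigma^2)$ to 30 dB. The entries come from the model, not from the Cuprite data.

For comparison, an unrestricted encoder that knows $\mathbf M$ needs the rate $\frac p2\log\frac{\lambda-D_0}{D/p-D_0}$, where $D_0=\lambda\sigma^2/(\lambda+\sigma^2)$ [6].

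TABLE I. RATES AND MEMORY IN BITS. LOWER BOUNDS ARE ROUNDED DOWN.

| $D/(p\sigma^2)$ | 4 | 2 | 1.25 |
|---|---|---|---|
| Rate with known subspace | 84.9 | 96.0 | 110.0 |
| Lower bound on $R+B/13$ | 115 | 167 | 265 |
| Lower bound on $B$ at the known-subspace rate | 390 | 930 | 2000 |

With $B=0$, the second row bounds the rate of every pixelwise variant of SpeCA, including nonlinear ones with arbitrary decoders.

## IV. Conclusions and Future Research Lines

In the Gaussian model with an unknown subspace, noise folding affects every one-pass encoder whose rate and memory are both small. Additional computation does not remove it. In the regime of Corollary 1, the program (1) gives the optimal error.

For fixed $p$, our bounds leave a gap that comes from one direction, that of the pixel itself. Closing this gap and attaining (1) with efficient codes remain open. It would also be useful to treat feedback, spatial correlation, and prior knowledge of the spectra, none of which our model includes.

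## Appendix A: The Memory Inequality

**Lemma 1.** *Let $\mathbf v$ be uniform on the unit sphere of $\mathbb R^k$, and let $Z$ be a finite-valued variable that may depend on $\mathbf v$. Let $\mathbf w\sim\mathcal N(0,\mathbf I_k)$ be independent of $Z$, and let $O$ satisfy $I(\mathbf w;O\mid Z)<\infty$. Put $\boldsymbol\Gamma=\mathbb E[\mathrm{Cov}(\mathbf w\mid O,Z)\mid Z]$. Then*

$$-\frac k2\,\mathbb E\log(\mathbf v^T\boldsymbol\Gamma\mathbf v)\le I(\mathbf w;O\mid Z)+I(\mathbf v;Z).$$

*Proof.* The Gaussian maximum entropy bound and the concavity of $\log\det$ give

$$I(\mathbf w;O\mid Z)\ge-\tfrac12\mathbb E\log\det\boldsymbol\Gamma .$$

In particular, $0\prec\boldsymbol\Gamma\preceq\mathbf I$. Computing the volume of an ellipsoid in polar coordinates shows that $(\det\boldsymbol\Gamma)^{1/2}(\mathbf v^T\boldsymbol\Gamma\mathbf v)^{-k/2}$ is a probability density with respect to the uniform law. The relative entropy from the law of $\mathbf v$ given $Z$ to this density is nonnegative. Hence

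$$I(\mathbf v;Z)\ge\tfrac12\mathbb E\log\det\boldsymbol\Gamma-\tfrac k2\,\mathbb E\log(\mathbf v^T\boldsymbol\Gamma\mathbf v).$$

Adding the two inequalities cancels the determinants. □

To avoid end effects, append $p$ further pixels from the same model. Take $Y_t$ constant for $t>n$ and $Z_t$ constant for $t\ge n$. This changes neither $Y$ nor $D$. Let $\mathbf S$ collect all the coefficient vectors, and define

$$\mathcal T=(\mathbf M,\mathbf S),\qquad R_w=\frac1nH(Y\mid\mathcal T)\le R,$$

$$\mathbf C_i=\mathbb E\big[\mathrm{Cov}(\mathbf M^T\mathbf w_i\mid Y,\mathcal T)\mid\mathcal T\big].$$

Since $Y$ is finite-valued, $0\prec\mathbf C_i\preceq\mathbf I$.

For a nonempty set $J\subseteq\{1,\dots,p\}$, a superscript $J$ denotes restriction to those coordinates. With $\mathbf e_0=\mathbf s_i^J/\|\mathbf s_i^J\|$, put

$$\tilde{\mathbf C}_i^J=\mathbf C_i^J-\frac{\mathbf C_i^J\mathbf e_0\mathbf e_0^T\mathbf C_i^J}{\mathbf e_0^T\mathbf C_i^J\mathbf e_0}+\mathbf e_0\mathbf e_0^T. \tag{6}$$

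This matrix is the Schur complement on $\mathbf e_0^\perp$ and the identity along $\mathbf e_0$.

**Lemma 2.** *For every nonempty $J$,*

$$-\frac N{2n}\sum_{i=1}^n\mathbb E\log\det\tilde{\mathbf C}_i^J\le(|J|-1)R_w+B .$$

*Proof.* **Step 1: order the directions by arrival.** Fix $i$ and let $m=|J|$. Gram–Schmidt applied to $\mathbf s_i^J,\dots,\mathbf s_{i+m-1}^J$ gives, almost surely, an orthonormal basis $\mathbf e_0,\dots,\mathbf e_{m-1}$. Let $\mathbf v_a=\mathbf M_J\mathbf e_a$, where $\mathbf M_J$ holds the columns indexed by $J$. Cholesky factorization in this basis gives

$$\det\tilde{\mathbf C}_i^J=\prod_{a=1}^{m-1}\delta_{i,a},\qquad \delta_{i,a}=\min_{\mathbf u\in\mathbf e_a+\mathrm{span}(\mathbf e_0,\dots,\mathbf e_{a-1})}\mathbf u^T\mathbf C_i^J\mathbf u .$$

By the definition of $\mathbf C_i$, the pivot $\delta_{i,a}$ is the mean squared error, given $\mathcal T$, of an estimator of $\mathbf v_a^T\mathbf w_i$. That estimator uses only $Y$, $\mathcal T$, and $\mathbf v_0^T\mathbf w_i,\dots,\mathbf v_{a-1}^T\mathbf w_i$.

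**Step 2: cut the stream just before $\mathbf v_a$ appears.** Fix $1\le a\le m-1$, and put

$$t=i+a-1,\qquad \mathcal G_a=(\mathbf S,\mathbf M_{J^c},\mathbf v_0,\dots,\mathbf v_{a-1}).$$

These variables determine $\mathbf x_i,\dots,\mathbf x_t$. Let $E$ be the orthogonal complement of the columns of $\mathbf M_{J^c}$ and of $\mathbf v_0,\dots,\mathbf v_{a-1}$. Then $\dim E\ge N$. Given $\mathcal G_a$, the vector $\mathbf v_a$ is uniform on the unit sphere of $E$.

Write $\mathbf w_i=\mathbf w'+\mathbf w''$ with $\mathbf w'\in E$ and $\mathbf w''\perp E$. Define

$$O=(Y_i,\dots,Y_t,Z_t,\mathbf w''),\qquad \boldsymbol\Gamma=\mathbb E\big[\mathrm{Cov}(\mathbf w'\mid O,\mathcal G_a,Z_{i-1})\mid\mathcal G_a,Z_{i-1}\big].$$

The pair $(\mathbf w',O)$ is a function of $\mathcal G_a$, $Z_{i-1}$, and $\mathbf w_i,\dots,\mathbf w_t$. Therefore:

($*$) The law of $(\mathbf w',O)$ given $(\mathcal T,\mathbf w_{<i},\mathbf w_{>t})$ depends only on $(\mathcal G_a,Z_{i-1})$.

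The whole transcript $Y$ is a function of $(O,\mathcal T,\mathbf w_{<i},\mathbf w_{>t})$, because $Z_t$ and the later pixels determine the later packets. The estimator of Step 1 is thus a function of the same variables. By ($*$),

$$\delta_{i,a}\ge\mathbb E[\mathbf v_a^T\boldsymbol\Gamma\mathbf v_a\mid\mathcal T].$$

Apply Jensen's inequality, and then Lemma 1 in $E$ conditionally on $\mathcal G_a$. Since $\dim E\ge N$ and $\mathbf v_a^T\boldsymbol\Gamma\mathbf v_a\le1$, we obtain

$$-\frac N2\mathbb E\log\delta_{i,a}\le I(\mathbf w';O\mid\mathcal G_a,Z_{i-1})+I(\mathbf v_a;Z_{i-1}\mid\mathcal G_a).$$

By ($*$), the first term on the right equals $I(\mathbf w';O\mid\mathcal T,\mathbf w_{<i})$. The vectors $\mathbf w'$ and $\mathbf w''$ are conditionally independent, so this is at most $I(\mathbf w_i;Y_{\le t},Z_t\mid\mathcal T,\mathbf w_{<i})$. The chain rule now gives

$$\begin{aligned}-\frac N2\mathbb E\log\delta_{i,a}\le{}&I(\mathbf w_i;Y\mid\mathcal T,\mathbf w_{<i})\\&+I(\mathbf w_i;Z_t\mid\mathcal T,Y_{\le t},\mathbf w_{<i})\\&+I(\mathbf v_a;Z_{i-1}\mid\mathcal G_a).\end{aligned} \tag{7}$$

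The three terms measure what was sent, what was retained, and what was known in advance.

**Step 3: sum (7) over $i$ and $a$.** We apply the chain rule to each term.

- For fixed $a$, the first terms sum over $i$ to $H(Y\mid\mathcal T)=nR_w$.
- For fixed $t$, each $i\le t$ occurs at most once, so the second terms sum to at most $H(Z_t\mid\mathbf M,\mathbf S)$.
- For fixed $i$, the third terms sum over $a$ to at most $I(\mathbf M;Z_{i-1}\mid\mathbf S)$.

Only $Z_1,\dots,Z_{n-1}$ can be nonconstant, and each of them satisfies

$$H(Z_t\mid\mathbf M,\mathbf S)+I(\mathbf M;Z_t\mid\mathbf S)=H(Z_t\mid\mathbf S)\le B .$$

The total is therefore at most $(m-1)nR_w+nB$. □

## Appendix B: Proofs of Theorems 1 and 2

Let $\hat{\mathbf s}_i=\mathbf M^T\hat{\mathbf x}_i$. This is a function of $(Y,\mathbf M)$, and $\|\hat{\mathbf s}_i-\mathbf s_i\|\le\|\hat{\mathbf x}_i-\mathbf x_i\|$.

The likelihood of $Y$ given $\mathcal T$ is a Gaussian integral, so it is smooth in $\mathbf s_i$. Its score with respect to $\mathbf s_i$ is $\boldsymbol\xi_i=\sigma^{-1}\mathbb E[\mathbf M^T\mathbf w_i\mid Y,\mathcal T]$. Hence

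$$\mathbb E[\boldsymbol\xi_i\mid\mathcal T]=0,\qquad \mathbb E[\boldsymbol\xi_i\boldsymbol\xi_i^T\mid\mathcal T]=(\mathbf I-\mathbf C_i)/\sigma^2. \tag{8}$$

Put $\rho_0=1-e^{-2r}$ and $\bar\rho=1-e^{-2(r+b)}$. Then $\Phi(r,b)$ is the minimum of the convex decreasing function $f(\boldsymbol\rho)=\sum_j(1/\lambda_j+\rho_j/\sigma^2)^{-1}$ over the convex compact set

$$\mathcal P=\Big\{\boldsymbol\rho\in[\rho_0,1)^p:\ \sum_j\Big(\tfrac12\log\tfrac1{1-\rho_j}-r\Big)\le pb\Big\}.$$

**Lemma 3.** *Let $r+b>0$, and let $\boldsymbol\rho^*$ minimize $f$ on $\mathcal P$.*

*i) For every $j$, $1/\lambda_j+\rho_j^*/\sigma^2\ge\bar\rho/\sigma^2$.*

*ii) If $\boldsymbol\rho\in\mathcal P$ and $\boldsymbol\epsilon\ge0$, then $f(\boldsymbol\rho+\boldsymbol\epsilon)\ge\Phi(r,b)-\sigma^2\bar\rho^{-2}\sum_j\epsilon_j$.*

*iii) If $r'\ge r$ and $b'\ge b$, then $0\le\Phi(r,b)-\Phi(r',b')\le2p\sigma^2\bar\rho^{-2}(r'-r+b'-b)$.*

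*Proof.* The budget is exhausted at $\boldsymbol\rho^*$. If i) fails for $j$, then $\rho_j^*<\bar\rho$, so $\rho_l^*>\bar\rho$ for some $l$. Raising $\rho_j^*$ and lowering $\rho_l^*$ by the same small amount preserves feasibility and decreases $f$, a contradiction.

By i), $|\partial_jf(\boldsymbol\rho^*)|\le\sigma^2/\bar\rho^2$. Optimality gives $\nabla f(\boldsymbol\rho^*)^T(\boldsymbol\rho-\boldsymbol\rho^*)\ge0$. The tangent inequality at $\boldsymbol\rho^*$ then proves ii).

For iii), scale an optimal allocation for $(r',b')$ down to total $pb$. Apply ii), using that $1-e^{-2x}$ is 2-Lipschitz for $x\ge0$. □

*Proof of Theorem 1.* Let $k_j=1-\frac1n\sum_i\mathbb E(\mathbf C_i)_{jj}$. The van Trees inequality [13] states here that

$$\mathbb E(\hat s_{ij}-s_{ij})^2\ge(1/\lambda_j+\mathbb E\xi_{ij}^2)^{-1}.$$

With (8) and convexity, this gives $D\ge f(\mathbf k)$. By Lemma 3 ii), it suffices to find $\boldsymbol\rho\in\mathcal P$ with $\sum_j(k_j-\rho_j)_+\le1$.

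If $\sum_j(k_j-\rho_0)_+\le1$, take every $\rho_j=\rho_0$. Otherwise choose $\beta\in(\rho_0,1)$ with $\sum_j(k_j-\beta)_+=1$. Let $J=\{j:k_j>\rho_0\}$. Set $\rho_j=\min(k_j,\beta)$ on $J$ and $\rho_j=\rho_0$ elsewhere. It remains to show that $\boldsymbol\rho\in\mathcal P$.

For $j\in J$, let $\gamma_j=\frac1n\sum_i\mathbb E(\tilde{\mathbf C}_i^J)_{jj}$. Hadamard's inequality, Jensen's inequality, and Lemma 2 give

$$\sum_{j\in J}\tfrac12\log\frac1{\gamma_j}\le|J|r+pb. \tag{9}$$

By (6), $\tilde{\mathbf C}_i^J\preceq\mathbf C_i^J+\mathbf e_0\mathbf e_0^T$. Thus $\gamma_j\le1-k_j+\epsilon_j$ for some nonnegative numbers $\epsilon_j$ that sum to one. Using $\log x\le x-1$,

$$\sum_{j\in J}\log\frac{\gamma_j}{1-\rho_j}\le\sum_{j\in J}\frac{\epsilon_j-(k_j-\beta)_+}{1-\rho_j}\le\frac1{1-\beta}-\frac1{1-\beta}=0 .$$

So (9) also holds with $1-\rho_j$ in place of $\gamma_j$, which means that $\boldsymbol\rho\in\mathcal P$. □

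*Proof of Theorem 2.* Take $J=\{1,\dots,p\}$ and $\mathbf P_i=\mathbf I-\mathbf s_i\mathbf s_i^T/\|\mathbf s_i\|^2$. By (6) and the arithmetic–geometric mean inequality,

$$\mathrm{tr}(\mathbf P_i\mathbf C_i)\ge(p-1)(\det\tilde{\mathbf C}_i^J)^{1/(p-1)}.$$

Lemma 2, Jensen's inequality, and (8) give

$$\frac1n\sum_i\mathbb E\|\mathbf P_i\boldsymbol\xi_i\|^2\le\frac{(p-1)\rho}{\sigma^2},\qquad \rho:=1-\exp\Big[-\frac2N\Big(R_w+\frac B{p-1}\Big)\Big]. \tag{10}$$

We now run the van Trees argument in the directions orthogonal to $\mathbf s_i$. The row-wise divergence of $\mathbf P_i$ is $-(p-1)\mathbf s_i/\|\mathbf s_i\|^2$. Define

$$\mathbf t_i=\mathbf P_i(\boldsymbol\xi_i-\boldsymbol\Lambda^{-1}\mathbf s_i)-(p-1)\frac{\mathbf s_i}{\|\mathbf s_i\|^2}.$$

Integration by parts in $\mathbf s_i$ gives $\mathbb E[(\hat{\mathbf s}_i-\mathbf s_i)^T\mathbf t_i]=p-1$. The singularity at the origin is harmless, since $\mathbf P_i$ is bounded and its gradient is square integrable under the prior for $p\ge3$.

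Write $\mathbf s_i=\chi\boldsymbol\Lambda^{1/2}\mathbf u$, where $\mathbf u$ is uniform on the sphere and $\chi^2$ is an independent chi-square variable with $p$ degrees of freedom. The cross terms in $\mathbb E\|\mathbf t_i\|^2$ vanish by (8) and $\mathbf P_i\mathbf s_i=0$. Therefore

$$\mathbb E\|\mathbf t_i\|^2=\mathbb E\|\mathbf P_i\boldsymbol\xi_i\|^2+\frac p{\lambda_h}+\mathbb E\Big[\frac{(p-1)^2}{\chi^2}-\chi^2\Big]\,\mathbb E\frac1{\mathbf u^T\boldsymbol\Lambda\mathbf u}.$$

The bracket has mean $1/(p-2)$, and the last factor is at most $\mathbb E\,\mathbf u^T\boldsymbol\Lambda^{-1}\mathbf u=1/\lambda_h$. Averaging over $i$ and using the Cauchy–Schwarz inequality and (10),

$$\frac{(p-1)^2}D\le\frac{(p-1)\rho}{\sigma^2}+\frac{(p-1)^2}{(p-2)\lambda_h}.$$

Thus $\rho_D\le\rho<1$, which means that $R_w+B/(p-1)\ge-\frac N2\log(1-\rho_D)$.

Finally, $nR\ge H(Y\mid\mathbf M)=I(\mathbf S;Y\mid\mathbf M)+nR_w$. The Gaussian maximum entropy bound for the estimation error gives $I(\mathbf S;Y\mid\mathbf M)\ge\frac{np}2\log^+(p\lambda_g/D)$. Combining these inequalities proves (3). □

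## Appendix C: Proof of Theorem 3

We use the following form of the Poisson matching lemma [17, Lemma 1, applied as in the proof of Theorem 3 there].

**Lemma 4** (Li and Anantharam). *Fix integers $k,L\ge1$. Using a common seed, a sender who holds a density $P$ on $\mathbb R^k$ can generate a sample $\mathbf y\sim P$ and a label in $\{1,\dots,L\}$. A receiver who holds the label and a density $Q$ recovers $\mathbf y$, except with probability at most*

$$\mathbb E\min\{1,\,P(\mathbf y)/(LQ(\mathbf y))\}.$$

*The sender does not need to know $Q$.*

Each use of the lemma has its own independent seed. Set $\sigma=1$, $d=n_b$, and $\mathbf G=\mathbf M\boldsymbol\Lambda\mathbf M^T$. Take $r$, $b$, and $(b_j)$ as in Algorithm 1, and let $\rho_j^*=1-e^{-2(r+b_j)}$.

Call a quantity *negligible* if it is at most $d^{-A}$, where the constant $A$ can be made as large as needed by increasing $c'$ and the constants in the $O(\cdot)$ terms. We first choose the failure probabilities and then the numerical precision. If a register would overflow or a step cannot be completed, the encoder stops. The state and packet limits therefore always hold.

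**Step 1: read the covariance.** An entry of $\mathbf G=\mathbb E[\tilde{\mathbf x}_i\tilde{\mathbf x}_i^T\mid\mathbf M]-\mathbf I$ can be estimated by averaging clipped and rounded products over polynomially many fresh pixels. This needs a counter of $O(\log d)$ bits. By Gaussian tail bounds and Hoeffding's inequality, both the error and the failure probability are negligible. We call this operation *reading* the entry.

Let $\mathbf M_0$ consist of the first $p$ rows of $\mathbf M$. Except with negligible probability, $\|\mathbf M_0^{-1}\|$ is polynomially bounded. To see this, write $\mathbf M=\mathbf E(\mathbf E^T\mathbf E)^{-1/2}$ with $\mathbf E$ standard Gaussian. Each row of the inverse of the top square block of $\mathbf E$ has norm distributed as $1/|g|$, where $g\sim\mathcal N(0,1)$.

The first $p$ columns of $\mathbf G$ form $\mathbf F=\mathbf M\boldsymbol\Lambda\mathbf M_0^T$, and its leading $p\times p$ block is $\mathbf G_0=\mathbf M_0\boldsymbol\Lambda\mathbf M_0^T$. Reading one row at a time, the encoder approximates $\mathbf F^T\mathbf F$ and $\mathbf G_0$ in $O(p^2\log d)$ bits. It then selects, from a grid of inverse-polynomial spacing, a polynomially bounded $p\times p$ matrix $\mathbf T$ satisfying

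$$\mathbf T^T\mathbf F^T\mathbf F\mathbf T=\mathbf I,\qquad \mathbf T\boldsymbol\Lambda\mathbf T^T=\mathbf G_0^{-1}$$

up to negligible error. Such a matrix exists, because $(\boldsymbol\Lambda\mathbf M_0^T)^{-1}$ is an exact solution.

Any entry of $\mathbf F\mathbf T$ can now be approximated by reading one row of $\mathbf F$ again. In Step 2, each entry is computed once and sent to the ground in a packet of $O(\log d)$ bits. Call the resulting matrix $\hat{\mathbf M}$, and put $\hat{\mathbf G}=\hat{\mathbf M}\boldsymbol\Lambda\hat{\mathbf M}^T$. Since $\mathbf F\mathbf G_0^{-1}\mathbf F^T=\mathbf G$,

$$\|\hat{\mathbf M}^T\hat{\mathbf M}-\mathbf I\|\ \text{ and }\ \|\hat{\mathbf G}-\mathbf G\|\ \text{ are negligible.} \tag{11}$$

No gap between the $\lambda_j$ is needed.

**Step 2: store a coarse basis.** Put $\alpha_j=1-e^{-2b_j}$. Divide column $j$ of $\hat{\mathbf M}$ into $O(\sqrt d)$ segments of length $O(\sqrt d)$. For a segment $\mathbf u$ of length $\ell$, apply Lemma 4 with

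$$P=\mathcal N\big(\sqrt{\alpha_jd}\,\mathbf u,(1-\alpha_j)\mathbf I\big),\qquad Q=\mathcal N(0,\mathbf I).$$

Store the label and its length, and erase $\mathbf u$. If the sample is written as $\sqrt{\alpha_jd}\,\mathbf u+\sqrt{1-\alpha_j}\,\mathbf g$, then

$$\log\frac PQ=\ell b_j+\frac{\alpha_j}2\big(d\|\mathbf u\|^2-\|\mathbf g\|^2\big)+\sqrt{\alpha_j(1-\alpha_j)d}\;\mathbf u^T\mathbf g .$$

By Gaussian and chi-square tail bounds, recovery fails with negligible probability for a label size satisfying

$$\log L=\ell b_j+\frac{\alpha_j}2\big(d\|\mathbf u\|^2-\ell\big)+O\Big(\sqrt{(\ell+d\|\mathbf u\|^2)\log d}+\log d\Big).$$

By (11), the middle terms have a negligible sum over each column. The Cauchy–Schwarz inequality then shows that column $j$ occupies $db_j+O(d^{3/4}\sqrt{\log d})$ nats. The total memory, including working registers, is at most

$$B+O\big(pd^{3/4}\sqrt{\log d}+p^2\log d\big)=B+o(pd).$$

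The decoder computes the same labels from $\hat{\mathbf M}$ and the seed. Except with negligible probability, both ends recover from them the matrix

$$\mathbf V=\sqrt d\,\hat{\mathbf M}\mathbf A^{1/2}+\mathbf W(\mathbf I-\mathbf A)^{1/2},$$

where $\mathbf A=\mathrm{diag}(\alpha_j)$ and $\mathbf W$ is standard Gaussian and independent of $\hat{\mathbf M}$.

Again except with negligible probability, $\|\mathbf W^T\mathbf W/d-\mathbf I\|$ and $\|\hat{\mathbf M}^T\mathbf W\|/\sqrt d$ are $O(\sqrt{(p+\log d)/d})=o(1)$. Thus, in operator norm, $\mathbf V^T\mathbf V/d=\mathbf I+o(1)$ and $\mathbf V^T\hat{\mathbf M}/\sqrt d=\mathbf A^{1/2}+o(1)$. The projector $\boldsymbol\Pi$ onto the range of $\mathbf V$ therefore satisfies $\hat{\mathbf M}^T\boldsymbol\Pi\hat{\mathbf M}=\mathbf A+o(1)$. For the matrix $\mathbf K$ of Algorithm 1, this gives

$$\hat{\mathbf M}^T\mathbf K\hat{\mathbf M}=\mathrm{diag}(\rho_j^*)+o(1). \tag{12}$$

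**Step 3: encode the remaining pixels.** Condition on $\mathbf M$ and on a successful outcome of Steps 1 and 2. At each pixel, the encoder rebuilds $\mathbf K$ from the stored labels and applies Lemma 4 with

$$P=\mathcal N(\mathbf K^{1/2}\tilde{\mathbf x}_i,\mathbf I-\mathbf K),\qquad Q=\mathcal N(0,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\mathbf I+\mathbf K^{1/2}\hat{\mathbf G}\mathbf K^{1/2}.$$

Only the decoder needs $Q$. The sample $\mathbf y=\mathbf K^{1/2}\tilde{\mathbf x}_i+(\mathbf I-\mathbf K)^{1/2}\mathbf g$ equals $\mathbf K^{1/2}\mathbf x_i$ plus independent standard Gaussian noise. Its log-likelihood ratio is

$$\log\frac PQ=R+\frac p2\log d+\frac12\log\det\boldsymbol\Sigma+\frac12\big(\mathbf y^T\boldsymbol\Sigma^{-1}\mathbf y-\|\mathbf g\|^2\big).$$

Here $\log\det\boldsymbol\Sigma=O(p\log d)$. By (11), the covariance of $\mathbf y$ differs negligibly from $\boldsymbol\Sigma\succeq\mathbf I$. Both quadratic forms are therefore $d+O(\sqrt{d\log d})$, except with negligible probability. Hence packets of $R+o(d)$ nats give negligible failure probability.

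If $R=0$, the two quadratic forms agree on the orthogonal complement of the range of $\mathbf V$. Their difference is then $O(p+\log d)$, except with negligible probability, and $O(p\log d)$ nats suffice.

**Step 4: reconstruct.** The decoder outputs $\hat{\mathbf G}\mathbf K^{1/2}\boldsymbol\Sigma^{-1}\mathbf y$. This filter has polynomially bounded norm, so by (11) its mean squared error differs negligibly from

$$\mathrm{tr}\Big[\hat{\mathbf M}\big(\boldsymbol\Lambda^{-1}+\hat{\mathbf M}^T\mathbf K\hat{\mathbf M}\big)^{-1}\hat{\mathbf M}^T\Big].$$

Lemma 3 i) gives $\boldsymbol\Lambda^{-1}+\mathrm{diag}(\rho_j^*)\succeq(1-e^{-2/c})\mathbf I$. By (11) and (12), the trace is therefore $(1+o(1))\Phi(r,b)$.

To control failures, the decoder replaces any estimate of norm greater than $d^{c+1}$ by zero. A correctly decoded estimate exceeds this norm with negligible probability. Since $\mathbb E\|\mathbf x_i\|^4\le3d^{2c+2}$, the Cauchy–Schwarz inequality shows that all failure events together contribute $o(1)$ to $D$.

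The polynomially many training pixels are estimated by zero. They also contribute $o(1)$ when $c'$ is large enough. Since $\Phi(r,b)\ge p/2$, the theorem follows. □

## References

[1] G. Martín and J. M. Bioucas-Dias, "Hyperspectral blind reconstruction from random spectral projections," *IEEE J. Sel. Topics Appl. Earth Observ. Remote Sens.*, vol. 9, no. 6, 2016.

[2] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," *IEEE Signal Process. Lett.*, vol. 18, no. 8, 2011.

[3] J. E. Fowler, "Compressive-projection principal component analysis," *IEEE Trans. Image Process.*, vol. 18, no. 10, 2009.

[4] J. Zhang, J. Erway, X. Hu, Q. Zhang, and R. Plemmons, "Randomized SVD methods in hyperspectral imaging," *J. Electr. Comput. Eng.*, 2012.

[5] V. K. Goyal, A. K. Fletcher, and S. Rangan, "Compressive sampling and lossy compression," *IEEE Signal Process. Mag.*, vol. 25, no. 2, 2008.

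[6] J. K. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inf. Theory*, vol. 16, no. 4, 1970.

[7] R. Song, S. Rini, A. Kipnis, and A. Goldsmith, "Compress-and-estimate source coding for a vector Gaussian source," arXiv:1707.00420, 2017.

[8] A. Harbuzova, O. Ordentlich, and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790, 2026.

[9] I. Mitliagkas, C. Caramanis, and P. Jain, "Memory limited, streaming PCA," in *Proc. NIPS*, 2013.

[10] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," in *Proc. STOC*, 2009.

[11] Z. Wu, Z. Wang, and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.

[12] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

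[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, no. 1/2, 1995.

[14] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

[15] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. FOCS*, 2020.

[16] D. E. Tyler, "Statistical analysis for the angular central Gaussian distribution on the sphere," *Biometrika*, vol. 74, no. 3, 1987.

[17] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021; arXiv:1812.03616.

[18] W. Dai, Y. Liu, and B. Rider, "Quantization bounds on Grassmann manifolds and applications to MIMO communications," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, 2008.
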